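# A short proof of the sufficientness postulate for Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bacallado, Battiston, Favaro and Trippa characterized Gibbs-type priors by three assumptions on a species sampling model. Every partition of the sample has positive probability. The probability of a new species depends only on the sample size and the number of observed species. The probability of an observed species depends only on these two numbers and its own frequency. We give a short elementary proof of this characterization, based on comparing two samples with frequencies $(m+1,1)$ and $(m,2)$. The proof also shows that the Gibbs parameter $\alpha<1$ is finite unless the species are almost surely equiprobable, in which case the value $\alpha=-\infty$ must be admitted. With small additions, the argument shows that the second assumption alone suffices for any model that has at least three species with positive probability.

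*Key words and phrases:* Bayesian nonparametrics, exchangeable partition probability function, Gibbs-type species sampling models, Johnson's "sufficientness" postulate, predictive probabilities.

## 1. INTRODUCTION

Many priors used in Bayesian nonparametrics are laws of species sampling models, in the sense of Pitman [9]. These are random probability measures $P=\sum_{j\ge1}q_j\delta_{Z_j}$ whose nonnegative weights $q_j$ sum to one almost surely. The locations $Z_j$ are independent draws from a nonatomic distribution, and are independent of the weights. We write $T\le+\infty$ for the number of positive weights, that is, the number of species in the population.

A sample $X_1,\dots,X_n$ from $P$ partitions $\{1,\dots,n\}$ by species. Call a vector $\mathbf n=(n_1,\dots,n_k)$ of positive integers with sum $n$ a composition of size $n$ and length $k$. By conditioning on $P$, any given partition with block sizes $\mathbf n$ has probability

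$$
p(\mathbf n)=\mathbb E\sum_{j_1,\dots,j_k\ \text{distinct}}q_{j_1}^{n_1}\cdots q_{j_k}^{n_k}. \tag{1}
$$

This is the exchangeable partition probability function (EPPF). It is symmetric, it has $p(1)=1$, and it obeys the addition rule

$$
p(\mathbf n)=p(\mathbf n,1)+\sum_{i=1}^k p(\mathbf n+\mathbf e_i), \tag{2}
$$

where $\mathbf e_i$ is the $i$-th unit vector. When $p(\mathbf n)>0$, the conditional probabilities that $X_{n+1}$ is of a new species, or of the $i$-th observed species, are

$$
g(n,k,\mathbf n)=\frac{p(\mathbf n,1)}{p(\mathbf n)},\qquad f_i(n,k,\mathbf n)=\frac{p(\mathbf n+\mathbf e_i)}{p(\mathbf n)}. \tag{3}
$$

By (2), these predictive probabilities sum to one.

A "sufficientness" postulate identifies a family of priors by restricting the information that $g$ and $f_i$ may use. The idea is due to Johnson [5], who treated the symmetric Dirichlet distribution; see Zabell [11]. Regazzini [10] and Lo [7] obtained such a postulate for the Dirichlet process, and Zabell [12] for the two parameter Poisson-Dirichlet process. For the Gibbs-type models of Gnedin and Pitman [4], De Blasi et al. [3, Proposition 1] stated a characterization in terms of $g$ alone. Bacallado et al. [1, Proposition 1] gave the postulate considered here, in which $g$ depends on $(n,k)$ and $f_i$ on $(n,k,n_i)$. They describe their proof, modeled on Zabell's, as "rather long and technical".

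In this paper we prove the postulate of Bacallado et al. [1] in three short steps, using only the symmetry of $p$ and the rule (2). Their proof first shows that $f_i$ is linear in $n_i$ for each pair $(n,k)$, and must then reconcile the coefficients found for different pairs. We first show that $f_i$ factors as $c(n,k)w(n_i)$, with one sequence $w$ for all $(n,k)$. Linearity then needs to be checked only for $k=2$, and there are no coefficients to reconcile.

Section 2 recalls the definition of Gibbs-type priors. Section 3 states the postulate, outlines the argument and compares it with earlier work. Section 4 weakens the assumptions, and Section 5 concludes. Complete proofs are in the supplementary material that follows Section 5. They rely on none of the cited results.

## 2. GIBBS-TYPE PRIORS

For $\alpha\in[-\infty,1)$, set

$$
r_\alpha(m)=\begin{cases}m-\alpha&\text{if }\alpha>-\infty,\\ 1&\text{if }\alpha=-\infty,\end{cases}
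\qquad
\gamma_\alpha(n,k)=\begin{cases}n-\alpha k&\text{if }\alpha>-\infty,\\ k&\text{if }\alpha=-\infty,\end{cases}
$$

so that $\sum_{i=1}^k r_\alpha(n_i)=\gamma_\alpha(n,k)$. Following Gnedin and Pitman [4], consider nonnegative weights $(V_{n,k})_{1\le k\le n}$ satisfying

$$
V_{1,1}=1,\qquad V_{n,k}=\gamma_\alpha(n,k)V_{n+1,k}+V_{n+1,k+1}. \tag{4}
$$

The model $P$ is of *Gibbs type with parameter $\alpha$* if there are such weights for which, whenever $p(\mathbf n)>0$, one has $V_{n,k}>0$ and

$$
g(n,k,\mathbf n)=\frac{V_{n+1,k+1}}{V_{n,k}},\qquad f_i(n,k,\mathbf n)=\frac{V_{n+1,k}}{V_{n,k}}\,r_\alpha(n_i). \tag{5}
$$

For finite $\alpha$ this is the definition used by Bacallado et al. [1].

The endpoint $\alpha=-\infty$ belongs to the original definition in [4], where it corresponds to coupon collecting. Call $P$ *equiprobable* if, almost surely, all its positive weights are equal. Then $T$ is finite, though possibly random, and each positive weight equals $1/T$. In this case (1) becomes

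$$
p(\mathbf n)=\mathbb E\left[\frac{T(T-1)\cdots(T-k+1)}{T^n}\right], \tag{6}
$$

which depends only on $n$ and $k$.

## 3. THE SUFFICIENTNESS POSTULATE FOR GIBBS-TYPE PRIORS

The assumptions of Bacallado et al. [1] are the following, for all compositions $\mathbf n$:

- A1) $p(\mathbf n)>0$;
- A2) $g(n,k,\mathbf n)=g(n,k)$;
- A3) $f_i(n,k,\mathbf n)=f(n,k,n_i)$ for $i=1,\dots,k$.

**PROPOSITION 1.** *Let $P$ be a species sampling model satisfying A1)–A3). Then there exist $\alpha\in[-\infty,1)$ and positive weights $(V_{n,k})$ such that (4) and (5) hold. Thus $P$ is of Gibbs type. The parameter $\alpha$ is unique, and it is finite if and only if $P$ is not equiprobable. In particular, it is finite whenever $\Pr[T=+\infty]>0$.*

The statement in [1] also asks that $T$ be infinite, or finite with support $\mathbb N$. By (1) this implies A1), and we make no other use of it.

The conclusion in [1] is displayed for finite $\alpha$ only, and read literally it needs the exception that we have made. Indeed, let $P$ be equiprobable, with $T$ geometrically distributed on $\mathbb N$. By (6), this model meets all the hypotheses in [1], and $f(3,2,2)=f(3,2,1)>0$. A finite $\alpha$ would make the ratio of these two probabilities equal to $(2-\alpha)/(1-\alpha)>1$. Proposition 1 therefore gives the conclusion with finite $\alpha$ in every case in which it is true, and identifies the remaining models.

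The proof rests on the sequence

$$
w(m)=\frac{p(m+1,1)}{p(m,2)},\qquad m\ge1, \tag{7}
$$

which compares two samples having the same size and the same number of species. It has three steps.

i) The ratio (7) is unchanged when the same new species, with the same frequencies, are added to both samples. This gives the identity

$$
p(\mathbf n+\mathbf e_i,1)=w(n_i)\,p(\mathbf n,2), \tag{8}
$$

and division by $p(\mathbf n)$ gives $f(n,k,n_i)=c(n,k)w(n_i)$.

ii) The predictive probabilities sum to one for both samples in (7). Hence $w(m+1)+w(1)=w(m)+w(2)$, so $w$ is an arithmetic progression. This defines $\alpha$.

iii) The weight $V_{n,k}$ is read off from the single value $p(n-k+1,1,\dots,1)$.

The details are in Section S1. Table 1 sets them beside the tasks listed in the outline that follows Proposition 1 in [1].

**TABLE 1.** *The proof outlined by Bacallado et al. [1], and the present one.*

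| Task in [1] | Here |
|---|---|
| Prove $f(n,k,m)=a_{n,k}+b_{n,k}m$ for every $(n,k)$ | One equation, at $k=2$, once (8) is known |
| Prove $b_{n,k}\ne0$ for every $(n,k)$ | One slope, which vanishes exactly for equiprobable models |
| Prove that $-a_{n,k}/b_{n,k}$ is independent of $n$ and $k$ | Not needed, since $w$ involves neither |
| Prove $\alpha<1$ | Follows from $w>0$ |
| Construct the $V_{n,k}$ and verify (4) | One explicit formula |

Two ingredients come from earlier work. The device in step ii), moving one individual between species to obtain linearity, goes back to Johnson [5]; see Zabell [11]. In the form used here it appears in Gnedin and Pitman [4, Lemma 2], where a product form for the EPPF is assumed from the start. Step i) uses the fact that the probability of a continuation made only of new species depends on the past only through $(n,k)$. Lijoi et al. [6] established this as a property of Gibbs-type models. Our contribution is to use it in the converse direction, through (8), which we have not seen elsewhere.

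## 4. SUFFICIENTNESS UNDER WEAKER ASSUMPTIONS

Assumption A1) rules out populations with a bounded number of species. Bacallado et al. [1] asked whether it can be relaxed so as to cover all Gibbs-type priors. The argument above extends to every model that can produce three species, and it can also dispense with A3).

**PROPOSITION 2.** *Let $P$ be a species sampling model with $\Pr[T\ge3]>0$. Then $P$ is of Gibbs type, with some $\alpha\in[-\infty,1)$, if and only if A2) holds for all $\mathbf n$ with $p(\mathbf n)>0$. In that case $\alpha$ is finite if and only if $P$ is not equiprobable.*

The proof is in Section S2. The assertion that A2) alone characterizes Gibbs-type models is due to De Blasi et al. [3, Proposition 1(ii)], who state it without a restriction on $T$.

Some restriction is necessary. Suppose that $T\le2$ almost surely. Then A2) holds on all possible samples, because there is only one composition of each size with $k=1$, and $g=0$ when $k=2$. So does A3), because $(n,k,n_i)$ determines the frequencies up to order. Now take the deterministic weights $(1/3,2/3)$. By (1),

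$$
w(m)=\frac{2^{m+1}+2}{2^m+4}.
$$

This sequence is bounded and not constant, so it is not an arithmetic progression. For a Gibbs-type model, (5) at $\mathbf n=(m,1)$ gives $w(m)=r_\alpha(m)/r_\alpha(1)$, which is one. Hence this model is not of Gibbs type.

The example has the same possible partitions as the two-dimensional symmetric Dirichlet model, which is of Gibbs type. Therefore no condition on which partitions are possible can, together with A2) and A3), characterize the entire Gibbs-type class. The question in [1] has a positive answer when $\Pr[T\ge3]>0$, and a negative one for two-species models.

## 5. DISCUSSION

The sufficientness postulate for Gibbs-type priors reduces to the identity (8) and the fact that predictive probabilities sum to one. The reduction also brings out two boundary cases: equiprobable species, which require $\alpha=-\infty$, and populations with at most two species, on which A2) and A3) impose nothing. Our comparison with earlier proofs rests on the outline in the main text of [1]. We have not examined the supplement to [1] or the proof given in [3].

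Two related questions are not treated here. Under A2), the number of observed species is a Markov chain in $n$, and Nacu [8] asked for a description of all random partitions with this Markov property. It would also be of interest to know whether an identity like (8) is available for the feature sampling models of Camerlenghi and Favaro [2], or for the hierarchical models discussed in [1].

## SUPPLEMENTARY MATERIAL

### S1. Proof of Proposition 1

By A1), all values of $p$, $g$, $f$ and $w$ below are positive. By symmetry, $w(1)=p(2,1)/p(1,2)=1$.

**Step i): factorization.** Observe a new species, and then observe it $m-1$ more times. By (3), A2) and A3),

$$
p(\mathbf n,m)=h_m(n,k)\,p(\mathbf n), \tag{9}
$$

where $h_m(n,k)=g(n,k)\prod_{j=1}^{m-1}f(n+j,k+1,j)$. Thus, if two compositions have the same size and length, appending the same part to both multiplies their probabilities by the same factor.

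Fix $\mathbf n$ and $i$. The compositions $(n_i+1,1)$ and $(n_i,2)$ have the same size and length, and $p(n_i+1,1)=w(n_i)\,p(n_i,2)$ by (7). Append to both the parts $n_j$, $j\ne i$, one at a time. By (9) and the symmetry of $p$, we obtain (8):

$$
p(\mathbf n+\mathbf e_i,1)=w(n_i)\,p(\mathbf n,2).
$$

Dividing by $p(\mathbf n)$ gives $f_i(n,k,\mathbf n)\,g(n+1,k)=w(n_i)\,h_2(n,k)$. That is,

$$
f_i(n,k,\mathbf n)=c(n,k)\,w(n_i), \tag{10}
$$

where $c(n,k)=h_2(n,k)/g(n+1,k)>0$.

**Step ii): linearity.** The predictive probabilities sum to one at both $(m+1,1)$ and $(m,2)$. So for every $m\ge1$,

$$
w(m+1)+w(1)=\frac{1-g(m+2,2)}{c(m+2,2)}=w(m)+w(2).
$$

Hence $w(m)=1+(m-1)d$ with $d=w(2)-1$, and $d\ge0$ because $w(m)>0$ for all $m$. If $d>0$, put $\alpha=1-1/d<1$, so that $w(m)=d\,(m-\alpha)$. If $d=0$, put $\alpha=-\infty$. In either case $w$ is a positive multiple of $r_\alpha$, and (10) becomes

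$$
f_i(n,k,\mathbf n)=b(n,k)\,r_\alpha(n_i)
$$

for some $b(n,k)>0$.

**Step iii): the weights.** Using the composition $(n-k+1,1,\dots,1)$ of size $n$ and length $k$, define

$$
V_{n,k}=\frac{p(n-k+1,1,\dots,1)}{r_\alpha(1)\cdots r_\alpha(n-k)}, \tag{11}
$$

where an empty product equals one. Then $V_{1,1}=1$.

Appending a part $1$ multiplies the numerator by $g(n,k)$ and leaves the denominator unchanged. Increasing the first part by one multiplies the numerator by $b(n,k)\,r_\alpha(n-k+1)$ and the denominator by $r_\alpha(n-k+1)$. Therefore

$$
V_{n+1,k+1}=g(n,k)\,V_{n,k},\qquad V_{n+1,k}=b(n,k)\,V_{n,k},
$$

which is (5). The predictive probabilities sum to one, so $1=\gamma_\alpha(n,k)\,b(n,k)+g(n,k)$. Multiplying by $V_{n,k}$ gives (4). This proves that $P$ is of Gibbs type.

**The value of $\alpha$.** Any representation (5), applied to $\mathbf n=(2,1)$, gives $p(3,1)/p(2,2)=r_\alpha(2)/r_\alpha(1)$. This ratio is $1+1/(1-\alpha)$ for finite $\alpha$, and $1$ for $\alpha=-\infty$. So $\alpha$ is unique, and $\alpha=-\infty$ exactly when $p(3,1)=p(2,2)$. By (1),

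$$
p(3,1)-p(2,2)=\mathbb E\sum_{i<j}q_iq_j(q_i-q_j)^2,
$$

which vanishes if and only if $P$ is equiprobable. $\square$

### S2. Proof of Proposition 2

Necessity of A2) is immediate from (5). For sufficiency, let $L=\sup\{k:\Pr[T\ge k]>0\}$, so that $3\le L\le+\infty$. By (1), $p(\mathbf n)>0$ if and only if $k\le L$. In particular, $w$ is well defined and positive. Set $g(n,k)=0$ for $k>L$. By A2) and (2), every composition then satisfies

$$
p(\mathbf n,1)=g(n,k)\,p(\mathbf n),\qquad \sum_{i=1}^kp(\mathbf n+\mathbf e_i)=[1-g(n,k)]\,p(\mathbf n). \tag{12}
$$

We first show that (9) holds for all compositions, with suitable functions $h_m$, by induction on $m$. For $m=1$, take $h_1=g$. If (9) holds for $m$, the addition rule at $(\mathbf n,m)$ and (12) give

$$
\begin{aligned}
p(\mathbf n,m+1)&=p(\mathbf n,m)-p(\mathbf n,m,1)-\sum_{i=1}^kp(\mathbf n+\mathbf e_i,m)\\
&=\Big\{[1-g(n+m,k+1)]\,h_m(n,k)-[1-g(n,k)]\,h_m(n+1,k)\Big\}\,p(\mathbf n).
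\end{aligned}
$$

The expression in braces defines $h_{m+1}(n,k)$ and completes the induction.

Step i) used A3) only to obtain (9), so (8) holds. For $k<L$, the numbers $p(\mathbf n)$, $g(n+1,k)$ and $h_2(n,k)$ are positive, and (10) follows as before. Since $2<L$, step ii) gives $w(m)=1+(m-1)d$ with $d\ge0$.

It remains to prove (10) for $k=L$ when $L$ is finite. Let $\mathbf n$ have length $L$, and let $i\ne j$. Applying (10) to the composition $(n_i,n_j)$ gives

$$
w(n_j)\,p(n_i+1,n_j)=w(n_i)\,p(n_i,n_j+1).
$$

Append the remaining parts of $\mathbf n$ to both sides by (9), and divide by $p(\mathbf n)$. The result is

$$
w(n_j)\,f_i(n,L,\mathbf n)=w(n_i)\,f_j(n,L,\mathbf n),
$$

which holds trivially for $j=i$ too. Now sum over $j$. We have $\sum_jf_j(n,L,\mathbf n)=1$ because $g(n,L)=0$, and $\sum_jw(n_j)=L+(n-L)d$. This gives (10) with $c(n,L)=1/[L+(n-L)d]$.

Finally, define $\alpha$ and $b(n,k)$ as in step ii), and $V_{n,k}$ by (11). For $k\le L$ we have $V_{n,k}>0$, and step iii) gives (4) and (5). For $k>L$, all three weights in the recursion (4) vanish. Hence $P$ is of Gibbs type. The last paragraph of Section S1 applies unchanged and gives the assertion on $\alpha$. $\square$
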